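# A SHARP CONDITION ON DECREASING STEP SIZES FOR THE CONTRACTION PROXIMAL POINT ALGORITHM WITH TWO MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction proximal point algorithm alternates the resolvents of two maximal monotone operators, with step sizes $\beta_n,\mu_n$ that are usually kept away from zero. Suppose only that the step sizes are nonincreasing, or of bounded variation. We prove that the weights can be chosen to give strong convergence to the common zero nearest the anchor, for all pairs having a common zero, if and only if $\sum\beta_n\mu_n=\infty$. When the series converges, one pair of operators in the plane defeats every choice of weights. For step sizes that are powers of $n$, we also determine the critical exponents of the relative errors.

*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 65J15.

*Key words and phrases.* Maximal monotone operator, alternating resolvents, vanishing step size, relative error, counterexample.

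## 1. Introduction

Alternating projections onto two closed subspaces of a Hilbert space $H$ converge in norm, by a theorem of von Neumann. For two intersecting closed convex sets Bregman [3] obtained weak convergence, and Hundal [8] showed that norm convergence can fail. Replacing projections by resolvents leads to the problem of finding a point of

$$S:=A^{-1}(0)\cap B^{-1}(0), \tag{1.1}$$

where $A$ and $B$ are maximal monotone. We always assume $S\ne\emptyset$.

Boikanyo and Moroşanu [1, 2] obtained strong convergence for (1.1) by drawing the iterates towards an anchor $u\in H$. Wang and Xu [14] studied the following inexact form of their method. Starting from $x_1\in H$, put, for $n\ge1$,

$$x_{2n}=\lambda_nu+\rho_nx_{2n-1}+\sigma_nJ^B_{\mu_n}(x_{2n-1}+e_n'), \tag{1.2}$$

$$x_{2n+1}=\alpha_nu+\delta_nx_{2n}+\gamma_nJ^A_{\beta_n}(x_{2n}+e_n). \tag{1.3}$$

Here $J^A_\beta=(I+\beta A)^{-1}$, and $\beta_n,\mu_n>0$ are the *step sizes*. The six *weights* are nonnegative and satisfy $\alpha_n+\delta_n+\gamma_n=\lambda_n+\rho_n+\sigma_n=1$ and $\alpha_n,\lambda_n<1$. (In [14] they are positive, and $x_1$ comes from a preliminary step with $A$.) The errors obey

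$$\|e_n\|\le\eta_n\|J^A_{\beta_n}(x_{2n}+e_n)-x_{2n}\|,\qquad \|e_n'\|\le\eta_n'\|J^B_{\mu_n}(x_{2n-1}+e_n')-x_{2n-1}\| \tag{1.4}$$

with given *tolerances* $\eta_n,\eta_n'\ge0$. The algorithm is *exact* if the tolerances vanish.

Given step sizes and tolerances, we call the weights *universal* if $(x_k)$ converges strongly to the projection $P_Su$ for all $H,A,B,u,x_1$ and all errors obeying (1.4). Wang and Xu proved that the weights are universal under these conditions:

(i) $\beta_n,\mu_n,\gamma_n,\sigma_n$ are bounded away from zero;

(ii) $\alpha_n\to0$ and $\lambda_n\to0$;

(iii) $\sum(\alpha_n+\lambda_n)=\infty$;

(iv) either $\sum(\eta_n^2+\eta_n'^2)<\infty$, or $\eta_n^2/\alpha_n\to0$ and $\eta_n'^2/\lambda_n\to0$.

We ask how far (i) can be weakened, and what accuracy is then needed.

The step sizes are also bounded below in the quantitative analysis of Dinis and Pinto [6]. More is known for one operator. Brézis and Lions [4] proved that the proximal point algorithm converges weakly if $\sum\beta_n^2=\infty$, and that its averages do so if $\sum\beta_n=\infty$. Parameter conditions for anchored versions are studied in [9, 10]. For two operators, Passty [11] used equal vanishing steps to approximate a zero of $A+B$, which need not be a common zero.

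The closest lower bound we know is in the preprint [16], on viscosity iterations for equilibrium and split fixed point problems. There the ratio of the anchor weight to the square of the resolvent parameter is shown to be critical. We find a quadratic threshold of that type when $\gamma_n$ and $\sigma_n$ stay away from zero. It can be passed, however, by giving *less* weight to the resolvent with the larger step.

Our main result (Theorems 3.3 and 4.3) concerns step sizes of bounded variation, for instance nonincreasing ones. The exact algorithm has universal weights if and only if

$$\sum_{n=1}^\infty\beta_n\mu_n=\infty. \tag{1.5}$$

The lower bound assumes no regularity of the weights. Imposing the Brézis–Lions condition on both sequences turns out to be neither necessary nor sufficient.

For such step sizes, (1.5) also yields universal weights whenever

$$\eta_n^2=o\big(\beta_n(\beta_n+\mu_n)\big),\qquad \eta_n'^2=o\big(\mu_n(\beta_n+\mu_n)\big). \tag{1.6}$$

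If $\beta_n\ge\mu_n$ are powers of $n$, this reads $\eta_n=o(\beta_n)$ and $\eta_n'=o(\sqrt{\beta_n\mu_n})$. Theorem 4.5 shows that neither exponent can be improved, although one endpoint is left undecided. Thus the accuracy required for $B$ depends on the step size used for $A$. Finally, Theorem 4.6 characterizes the universal weights within a regular class of parameters.

## 2. Preliminaries

Resolvents of maximal monotone operators are everywhere defined and firmly nonexpansive, and their fixed points are the zeros of the operator. We write $\hat h=\min\{h,1\}$ and $r_+=\max\{r,0\}$, and $N_K$ denotes the normal cone of $K$. Since $J^A_\beta=J^{CA}_{\beta/C}$, bounded step sizes may be assumed to lie in $(0,1]$. This rescaling affects neither universality nor (1.5) and (1.6).

Put

$$a_n=\alpha_n+\lambda_n,\qquad \tau_n=1-(1-\alpha_n)(1-\lambda_n),$$

so that $a_n/2\le\tau_n\le a_n$. Each of (1.2) and (1.3) is a step of the form

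$$x^+=tu+(1-t)x-gd,\qquad d=x-J^M_h(x+e),\qquad \|e\|\le\eta\|d\|, \tag{2.1}$$

where $0\le t<1$, $0\le g\le1-t$ and $M\in\{A,B\}$. The first lemma follows from the estimate of [7, 13] that is recorded in [14, Lemma 3.1].

**Lemma 2.1.** *If $0\in M0$ and $\eta\le1/2$ in (2.1), then*

$$\|x^+\|^2\le t\|u\|^2+(1-t+4g\eta^2)\|x\|^2-\tfrac g2\|d\|^2.$$

*Proof.* Let $\tilde x=x-d$. Monotonicity gives $\langle d+e,\tilde x\rangle\ge0$, so

$$\|x\|^2\ge\|\tilde x\|^2-2\eta\|d\|\|\tilde x\|+\|d\|^2\ge(1-2\eta^2)\|\tilde x\|^2+\tfrac12\|d\|^2.$$

Hence $\|\tilde x\|^2\le(1+4\eta^2)\|x\|^2-\frac12\|d\|^2$. Now use the convexity of $\|\cdot\|^2$. □

**Lemma 2.2.** *If $0\in M0$ and $e=0$ in (2.1), then*

$$\|x^+\|^2\le(1-t)\big(\|x\|^2-g\|d\|^2\big)+2t\langle u,x^+\rangle. \tag{2.2}$$

*Moreover, whenever $v\in My$,*

$$\hat h\langle v,x-y\rangle\le\langle d,x-y\rangle+\hat h\big(\|v\|+\|x-y\|\big)\|d\|. \tag{2.3}$$

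*Proof.* We have $\|x^+\|^2\le\|(1-t)x-gd\|^2+2t\langle u,x^+\rangle$. Expanding, and using $\langle d,x\rangle\ge\|d\|^2$ and $g\le1-t$, gives (2.2).

Next, $d/h\in M(x-d)$. Therefore $h\langle v,x-d-y\rangle\le\langle d,x-d-y\rangle\le\langle d,x-y\rangle$, and so

$$h\langle v,x-y\rangle\le\langle d,x-y\rangle+h\|v\|\|d\|.$$

This implies (2.3) if $h\le1$. If $h>1$, divide by $h$ and use $(h^{-1}-1)\langle d,x-y\rangle\le\|d\|\|x-y\|$. □

For the exact algorithm we write

$$d_n=x_{2n}-J^A_{\beta_n}x_{2n},\qquad d_n'=x_{2n-1}-J^B_{\mu_n}x_{2n-1},\qquad E_n=\gamma_n\|d_n\|^2+\sigma_n\|d_n'\|^2.$$

If $0\in S$ and $s_n=\|x_{2n-1}\|^2$, two applications of (2.2) give

$$s_{n+1}\le(1-\tau_n)(s_n-E_n)+2(1-\alpha_n)\lambda_n\langle u,x_{2n}\rangle+2\alpha_n\langle u,x_{2n+1}\rangle. \tag{2.4}$$

We shall use an averaged form of Xu's lemma on real sequences [15]. For a sequence $(c_n)$ of numbers or vectors, set

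$$L_N[c_n]=\sum_{n=1}^Nc_n\prod_{k=n+1}^N(1-\tau_k).$$

Call a real sequence *negligible* if $L_N[c_n]\to0$. Call it *small* if $|c_n|\le c_n'+o(a_n)$ for some summable sequence $c'_n\ge0$.

**Lemma 2.3.** *Suppose $\sum a_n=\infty$.*

(a) *$L_N[\tau_n]\to1$, and small sequences are negligible.*

(b) *If $c_n\ge0$ and $L_N[c_n]$ is bounded, then every sequence that is $o(c_n)$ is negligible.*

(c) *If $z_n\to0$, then $(z_n-z_{n+1})$ is negligible.*

(d) *If $z_{n+1}\le(1-\tau_n)z_n+c_n$ for all large $n$, then $z_{N+1}\le L_N[c_n]+o(1)$.*

*Proof.* The coefficient of each $c_n$ in $L_N$ lies in $[0,1]$ and tends to zero as $N\to\infty$. This proves (b), and shows that absolutely summable sequences are negligible. The identity $L_N[\tau_n]=1-\prod_{n\le N}(1-\tau_n)$ then gives (a). Part (c) follows from

$$L_N[z_n-z_{n+1}]=z_1\prod_{n\le N}(1-\tau_n)-z_{N+1}+L_N[\tau_nz_n],$$

and (d) follows by iteration. □

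## 3. Balanced weights and strong convergence

As usual, we first reduce the inexact algorithm to the exact one. No assumption on the step sizes is needed for this.

**Lemma 3.1.** *Suppose that $\sum a_n=\infty$, that $\eta_n,\eta_n'\le1/2$ for large $n$, and that $\varepsilon_n:=\gamma_n\eta_n^2+\sigma_n\eta_n'^2$ is small. Let $(x_k)$ satisfy (1.2)–(1.4), and let $(x_k^0)$ be the exact sequence with the same data. Then $\|x_k-x_k^0\|\to0$.*

*Proof.* Translate so that $0\in S$, and put $s_n=\|x_{2n-1}\|^2$. For large $n$ we have $8\varepsilon_n\le a_n/4+c_n$, where $c_n\ge0$ is summable. By Lemma 2.1,

$$s_{n+1}\le(1-\tau_n+8\varepsilon_n)s_n+2a_n\|u\|^2\le(1+c_n)\max\{s_n,8\|u\|^2\}.$$

Thus $(s_n)$ is bounded, and by Lemma 2.1 so is $(x_k)$.

Fix $\kappa>0$ and put $V_k=\|x_k-x_k^0\|+\kappa\|x_k\|^2$. Consider the step (2.1) from $x_k$, with $k$ large. Nonexpansiveness gives

$$\|x_{k+1}-x^0_{k+1}\|\le(1-t)\|x_k-x_k^0\|+g\eta\|d\|,$$

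and $g\eta\|d\|\le\frac\kappa2g\|d\|^2+\frac1{2\kappa}g\eta^2$. Adding $\kappa$ times the inequality of Lemma 2.1 cancels the term in $\|d\|^2$:

$$V_{k+1}\le(1-t)V_k+\kappa t\|u\|^2+C_\kappa g\eta^2.$$

Hence $V_{2n+1}\le(1-\tau_n)V_{2n-1}+\kappa\tau_n\|u\|^2+C_\kappa\varepsilon_n$. Lemma 2.3 yields $\limsup V_{2n-1}\le\kappa\|u\|^2$. As $\varepsilon_n\to0$, the same bound holds for $V_{2n}$. Let $\kappa\to0$. □

When $\gamma_n,\sigma_n>0$, define

$$p_n=\gamma_n\hat\beta_n,\qquad q_n=\sigma_n\hat\mu_n,\qquad \omega_n=\frac{\min\{p_n,q_n\}^2}{\min\{\gamma_n,\sigma_n\}}. \tag{3.1}$$

**Theorem 3.2.** *Let $\gamma_n,\sigma_n>0$, and assume the following.*

(a) *$\sum a_n=\infty$ and $a_n/\omega_n\to0$.*

(b) *Either $a_n=o(\min\{\gamma_n\hat\beta_n^2,\sigma_n\hat\mu_n^2\})$, or the increments of both sequences*

$$\frac{a_n}{(\gamma_n+\sigma_n)\hat\beta_n},\qquad\frac{a_n}{(\gamma_n+\sigma_n)\hat\mu_n} \tag{3.2}$$

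*are small.*

(c) *$\eta_n,\eta_n'\le1/2$ for large $n$, and $\gamma_n\eta_n^2+\sigma_n\eta_n'^2$ is small.*

*Then the weights are universal.*

Conditions (i)–(iv) imply (a), (c) and the first alternative in (b), so the theorem contains both theorems of [14]. In the proof we test averages of the iterates against the graphs of the operators, as in the ergodic theorems of [4, 11]. A condition on the variation of the regularization parameter also appears, for one operator in continuous time, in [5].

*Proof.* By Lemma 3.1 we may take the algorithm to be exact. Translate so that $P_Su=0$. Then $\|x_k\|\le\max\{\|u\|,\|x_1\|\}$ for all $k$. Since

$$\omega_n\le\min\{p_n,q_n\}\le\min\{\gamma_n,\sigma_n\}\le1,$$

the sequences $a_n/p_n$, $a_n/q_n$ and $a_n$ tend to zero. In particular $a_n-\tau_n=o(a_n)$ and $L_N[a_n]\to1$.

By (2.4) and Lemma 2.3(d), $L_N[E_n]$ is bounded. So every sequence that is $o(a_n+E_n)$ is negligible. One such sequence is

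$$a_n(\|d_n\|+\|d_n'\|)\le2\Big(\frac{a_n}{\min\{\gamma_n,\sigma_n\}}\Big)^{1/2}(a_nE_n)^{1/2}. \tag{3.3}$$

By (2.1) it follows that

$$a_n\big(\|x_{2n}-x_{2n-1}\|+\|x_{2n+1}-x_{2n}\|\big)=o(a_n+E_n). \tag{3.4}$$

We claim that every weak cluster point $\bar x$ of the bounded sequence $\bar x_N=L_N[a_nx_{2n-1}]$ lies in $S$. Let $v\in By$, and put

$$f_n=\gamma_n\langle d_n,x_{2n}-y\rangle,\qquad f_n'=\sigma_n\langle d_n',x_{2n-1}-y\rangle,\qquad\phi_n=\tfrac12\|x_{2n-1}-y\|^2.$$

Expanding $\|x^+-y\|^2$ in the two steps gives

$$f_n+f_n'=\phi_n-\phi_{n+1}+O(a_n+E_n). \tag{3.5}$$

Let $w_n=a_n/q_n$. Multiplying (2.3) by $w_n\sigma_n$ and using (3.3), we get

$$a_n\langle v,x_{2n-1}-y\rangle\le w_nf_n'+o(a_n+E_n). \tag{3.6}$$

Put $\theta_n=0$ under the first alternative in (b), and $\theta_n=w_n\sigma_n/(\gamma_n+\sigma_n)$ under the second. In both cases $\theta_n\to0$, the increments of $(\theta_n)$ are small, and

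$$\gamma_n\theta_n^2+\sigma_n(w_n-\theta_n)^2=o(a_n). \tag{3.7}$$

Indeed, the left side is $a_n^2/(\sigma_n\hat\mu_n^2)$ in the first case. In the second it is $w_n^2\gamma_n\sigma_n/(\gamma_n+\sigma_n)\le a_n^2/\omega_n$. Now write

$$w_nf_n'=\theta_n(f_n+f_n')+(w_n-\theta_n)f_n'-\theta_nf_n.$$

We have $|f_n|\le C\sqrt{\gamma_nE_n}$ and $|f_n'|\le C\sqrt{\sigma_nE_n}$, so by (3.7) the last two terms are $o(a_n+E_n)$. By (3.5), the first term equals

$$(\theta_n\phi_n-\theta_{n+1}\phi_{n+1})+(\theta_{n+1}-\theta_n)\phi_{n+1}+o(a_n+E_n).$$

Lemma 2.3 now shows that $(w_nf_n')$ is negligible.

Applying $L_N$ to (3.6) gives $\langle v,\bar x-y\rangle\le0$. This holds on the whole graph of $B$, so $0\in B\bar x$ by maximality. For $A$, repeat the argument with the two steps interchanged and $w_n=a_n/p_n$. Then $x_{2n}$ appears in (3.6), and (3.4) lets us replace it by $x_{2n-1}$. This proves the claim.

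Since $P_Su=0$, we have $\langle u,z\rangle\le0$ for $z\in S$. Hence $\limsup\langle u,\bar x_N\rangle\le0$. By (2.4) and (3.4),

$$s_{n+1}\le(1-\tau_n)s_n+2a_n\langle u,x_{2n-1}\rangle+o(a_n+E_n).$$

Therefore $s_{N+1}\le2\langle u,\bar x_N\rangle+o(1)$, and $s_n\to0$. Finally, $\|x_{2n}\|\le\lambda_n\|u\|+\|x_{2n-1}\|\to0$. □

To make $\omega_n$ large, we balance the two steps so that $p_n=q_n$.

**Theorem 3.3.** *Let $(\beta_n),(\mu_n)\subset(0,1]$ have bounded variation, and assume (1.5) and (1.6). Then there is a nonincreasing null sequence $(\xi_n)\subset(0,1]$ such that the weights determined by*

$$\gamma_n=\frac{\mu_n}{2(\beta_n+\mu_n)},\qquad\sigma_n=\frac{\beta_n}{2(\beta_n+\mu_n)},\qquad\alpha_n=\lambda_n=\frac{\xi_n\beta_n\mu_n}4$$

*are universal. All six weights lie in $(0,1)$. For the exact algorithm one may take $\xi_n=1/T_n$, where $T_n=1+\sum_{k\le n}\beta_k\mu_k$.*

*Proof.* By (1.6), $\gamma_n\eta_n^2+\sigma_n\eta_n'^2=r_n\beta_n\mu_n$ with $r_n\to0$. Put

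$$\xi_n=\min\Big\{1,\ \max\Big\{\frac1{T_n},\ \sup_{k\ge n}\sqrt{r_k}\Big\}\Big\}.$$

Then $r_n=o(\xi_n)$, which gives condition (c) of Theorem 3.2.

By the Abel–Dini theorem, $\sum\beta_n\mu_n/T_n=\infty$, and so $\sum a_n=\infty$. Moreover,

$$p_n=q_n=\frac{\beta_n\mu_n}{2(\beta_n+\mu_n)},\qquad\omega_n=p_n\max\{\beta_n,\mu_n\}\ge\frac{\beta_n\mu_n}4.$$

Hence $a_n/\omega_n\le2\xi_n\to0$, which gives (a). The sequences (3.2) are $(\xi_n\mu_n)$ and $(\xi_n\beta_n)$. They have bounded variation, which gives (b). □

## 4. Counterexamples and sharpness

Identify $\mathbb R^2$ with $\mathbb C$. Fix $c\in(0,1/2]$, put $\varphi=c/3$, and consider the sector

$$K=\{re^{i\psi}:r\ge0,\ |\psi|\le\varphi\}.$$

On $K$ define $F_\pm(re^{i\psi})=i(\psi\pm\varphi)re^{i\psi}$. For $x=re^{i\psi}$ and $x'=r'e^{i\psi'}$ in $K$,

$$\langle F_\pm x-F_\pm x',x-x'\rangle=rr'(\psi-\psi')\sin(\psi-\psi')\ge0.$$

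The sum of a continuous monotone map on a closed convex set and the normal cone of that set is maximal monotone [12, Theorem 3]. So

$$A=F_++N_K,\qquad B=F_-+N_K \tag{4.1}$$

are maximal monotone. Complex conjugation interchanges them.

The two resolvents turn a point towards opposite edges of $K$, and they reduce its modulus only to second order. To follow this loss we use, for $|\zeta|\le1/2$, the functions

$$\Phi_\zeta(x)=|x|-\zeta\operatorname{Im}x,\qquad W_\zeta(x)=\min\{\Phi_\zeta(x),\tfrac12\}.$$

On $K$ we have $|\operatorname{Im}x|\le|x|/6$ and $|x|/2\le\Phi_\zeta(x)\le2|x|$.

**Lemma 4.1.** *For the pair (4.1), $S=\{0\}$. Consider a step (2.1) with $u=1$, $x\in K\setminus\{0\}$, $h\le1$ and any $\eta\ge0$. The error can be chosen so that $x^+\in K\setminus\{0\}$ and, for all $|\zeta|\le1/2$,*

$$W_\zeta(x^+)\ge(1-l)W_\zeta(x)+t\big(\tfrac12-W_\zeta(x)\big). \tag{4.2}$$

*Here $l=gh(ch-\zeta-\eta/2)_+$ if $M=A$, and $l=gh(ch+\zeta-\eta/2)_+$ if $M=B$.*

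*Proof.* Write $x=re^{i\psi}$, and let $\kappa\in[0,\psi+\varphi]$ be the solution of $\tan\kappa=h(\psi+\varphi-\kappa)$. The point $y=r\cos\kappa\,e^{i(\psi-\kappa)}$ lies in $K$, and $y+hF_+y=(1+i\tan\kappa)y=x$. Hence $J^A_hx=y$. In particular, $A^{-1}(0)$ is the edge $\psi=-\varphi$. By conjugation $B^{-1}(0)$ is the other edge, so $S=\{0\}$.

Conjugation also reduces (4.2) to the case $M=A$. Put

$$d^0=x-y=ir\sin\kappa\,e^{i(\psi-\kappa)},\qquad f=\operatorname{Im}d^0=r\sin\kappa\cos(\psi-\kappa).$$

Choose $e=(\eta\sin\kappa)x$. Since $\kappa$ does not depend on $r$, we have $J^A_h(x+e)=(1+\eta\sin\kappa)y$. As $d^0\perp y$, this gives $|d|\ge|d^0|=r\sin\kappa$, and so $|e|\le\eta|d|$. The new point

$$x^+=t+(1-t)x-gd^0+g\eta(\sin\kappa)y$$

is a convex combination of points of $K$ with positive real part, so it lies in $K\setminus\{0\}$.

From $\sin\kappa\le2\varphi h$ we obtain $0\le f\le h\Phi_\zeta(x)$ and $r\sin^2\kappa\le chf$. The real linear functional $\Lambda(z)=\langle z,e^{i\psi}\rangle-\zeta\operatorname{Im}z$ satisfies $\Lambda\le\Phi_\zeta$, and

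$$\Lambda(1)\ge\tfrac12,\qquad\Lambda(x)=\Phi_\zeta(x),\qquad\Lambda(d^0)=r\sin^2\kappa-\zeta f\le(ch-\zeta)f.$$

Since $\kappa\le1/3$, we also have $\Lambda(y)\ge r\cos\kappa\,(\cos\kappa-\frac1{12})\ge r/2$. Using $r\sin\kappa\ge f$, we conclude that

$$\Phi_\zeta(x^+)\ge\tfrac t2+(1-t)\Phi_\zeta(x)-g(ch-\zeta-\eta/2)f\ge\tfrac t2+(1-t-l)\Phi_\zeta(x).$$

Here $l\le g\le1-t$, so we may replace $\Phi_\zeta(x)$ on the right by $W_\zeta(x)$. The resulting lower bound is at most $1/2$, and (4.2) follows. □

**Lemma 4.2.** *Let $\beta_n,\mu_n\le1$, and take any weights and tolerances. Run the algorithm for the pair (4.1) with $u=1$, $x_1\in K\setminus\{0\}$ and the errors of Lemma 4.1. Given numbers $|\zeta_n|\le1/2$, put*

$$\ell_n=\gamma_n\beta_n(c\beta_n-\zeta_n-\eta_n/2)_++\sigma_n\mu_n(c\mu_n+\zeta_n-\eta_n'/2)_++|\zeta_{n+1}-\zeta_n|.$$

(a) *If $\sum\ell_n<\infty$, then $\inf_k|x_k|>0$.*

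(b) *If $x_k\to0$, then there is $C$ such that $\sum_{n\le N}a_n\le C+\sum_{n\le N}\ell_n$ for all $N$.*

*Proof.* Put $U_n=W_{\zeta_n}(x_{2n-1})>0$. We pass from $U_n$ to $U_{n+1}$ by the step (1.2), the step (1.3), and the replacement of $\zeta_n$ by $\zeta_{n+1}$. On $K$ we have $W_{\zeta'}\ge(1-|\zeta'-\zeta|)W_\zeta$. So all three changes obey an inequality of the form (4.2), the last with $t=0$. The three values of $l$ lie in $[0,1]$ and add up to $\ell_n$.

It follows that both $W_{\zeta_n}(x_{2n})$ and $U_{n+1}$ are at least $(1-\ell_n)U_n$. This proves (a).

If $x_k\to0$, all the values of $W$ are eventually at most $1/4$. Then (4.2) gives $U_{n+1}-U_n\ge(a_n-\ell_n)/4$. Summing proves (b). □

**Theorem 4.3.** *Let $(\beta_n),(\mu_n)\subset(0,1]$ have bounded variation. Consider the pair (4.1) with $u=x_1=1$.*

(a) *If $\sum\beta_n\mu_n<\infty$ and $c=1/2$, then for every choice of weights the exact iterates stay at a positive distance from $S$. Consequently, the exact algorithm has universal weights if and only if $\sum\beta_n\mu_n=\infty$.*

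(b) *Let $0<\epsilon\le1$ and $c=\epsilon/2$. Suppose that $\eta_n\ge\epsilon(\beta_n+\mu_n)$ for all large $n$, or that the same holds for $\eta_n'$. Then for every choice of weights there are errors obeying (1.4) for which the iterates stay at a positive distance from $S$.*

*Proof.* For (a), take $\zeta_n=c(\beta_n-\mu_n)$. Then

$$\ell_n=c(\gamma_n+\sigma_n)\beta_n\mu_n+|\zeta_{n+1}-\zeta_n|$$

is summable, and Lemma 4.2(a) applies. The converse is Theorem 3.3.

For (b), take $\zeta_n=-c\mu_n$ in the first case and $\zeta_n=c\beta_n$ in the second. Then $\ell_n=|\zeta_{n+1}-\zeta_n|$ for large $n$, and Lemma 4.2(a) applies again. □

The pair does not depend on the weights, so the theorem also covers weights chosen adaptively from the iterates. When $\beta_n$ and $\mu_n$ are of the same order, part (b) shows that neither $o$ in (1.6) can be replaced by $O$.

**Remark 4.4.** The steps $\beta_n=1$, $\mu_n=1/n$ satisfy (1.5), although $\sum\mu_n^2<\infty$.

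In the other direction, split the indices into consecutive blocks of lengths $4^{j^2}$, $j\ge1$. On block $j$ let one step size be $2^{-j^2}$ and the other $2^{-(j+1)^2}$, exchanging the roles from block to block. Both sequences are nonincreasing, and $\sum\beta_n^2=\sum\mu_n^2=\infty$. Yet $\sum\beta_n\mu_n=\sum_j2^{-2j-1}<\infty$, so no weights are universal.

Some regularity of the step sizes is needed in Theorem 4.3(a). Let $(\beta_n,\mu_n)$ be $(2^{-n},1)$ for odd $n$ and $(1,2^{-n})$ for even $n$. Then $\sum\beta_n\mu_n<\infty$, but the short steps can be skipped by setting $\delta_n=1$ or $\rho_n=1$ there. What remains is the algorithm with unit steps.

We next determine the critical exponents of the tolerances.

**Theorem 4.5.** *Let $\beta_n=n^{-b}$, $\mu_n=n^{-m}$, $\eta_n=n^{-\nu}$ and $\eta_n'=n^{-\nu'}$, where $0\le b\le m$ and $\nu,\nu'\ge0$. Universal weights exist if*

$$b+m\le1,\qquad\nu>b,\qquad\nu'>\frac{b+m}2.$$

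*They do not exist if $b+m>1$, or $\min\{\nu,\nu'\}\le b$, or $\nu'<(b+m)/2$.*

The only case not decided is $\nu'=(b+m)/2$ with $b<m$, $b+m\le1$ and $\nu>b$.

*Proof.* By Theorems 3.3 and 4.3, it remains to treat the case $b+m\le1$ and $b<\nu'<(b+m)/2$. Put $\epsilon=b+m-2\nu'>0$, and suppose that some weights are universal. We first use the planar pair to show that the anchor weights must be small. We then construct errors that such an anchor cannot control.

*Step 1: a bound on the anchor weights.* For the pair (4.1) with $c=1/2$ and $u=x_1=1$, the exact iterates tend to $0$. By (2.1) this forces $a_n\to0$, so $\alpha_n$ and $\lambda_n$ are bounded away from $1$. Apply Lemma 4.2 with zero tolerances and $\zeta_n=\beta_n/2$. Then $\ell_n\le\sigma_n\beta_n\mu_n+|\zeta_{n+1}-\zeta_n|$.

For $j\ge1$ put

$$I_j=\{n:2^j\le n<2^{j+1}\},\qquad D_j=\sum_{n\in I_j}\sigma_n\beta_n\mu_n,\qquad\Gamma_j=1+\sum_{n<2^{j+1}}\sigma_n\beta_n\mu_n.$$

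Below, $C$ denotes constants independent of $j$ and $n$. The two parts of Lemma 4.2 give

$$\Gamma_j\to\infty,\qquad\sum_{n<2^{j+1}}a_n\le C\Gamma_j. \tag{4.3}$$

By the Abel–Dini theorem, $\sum D_j/\Gamma_j=\infty$. Hence $D_j\ge\Gamma_j/j^2$ for all $j$ in an infinite set $\mathcal J$.

The indices $n\in I_j$ with $\sigma_n<4^{-j}$ contribute at most $2^{-j}$ to $D_j$, and any single index contributes at most $2^{-j(b+m)}$. After removing finitely many elements of $\mathcal J$, we may therefore assume that each $I_j$ with $j\in\mathcal J$ contains a first index $n_j$ with $\sigma_{n_j}\ge4^{-j}$, and that

$$\sum_{n\in I_j,\ n>n_j}\sigma_n\beta_n\mu_n\ge\frac{\Gamma_j}{2j^2}. \tag{4.4}$$

*Step 2: a second problem.* Let $H$ be the real Hilbert space of square summable complex sequences $(y^{(j)})_{j\ge0}$. Take $A=0$, $u=0$ and $x_1=(1,0,0,\dots)$. On its natural domain, define $B$ by

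$$(By)^{(j)}=i\Omega_jy^{(j)},\qquad\Omega_0=\tfrac12,\qquad\Omega_j=\tfrac13\,2^{j(m-\nu')}\quad(j\ge1).$$

This operator is monotone and $I+B$ is onto, so it is maximal monotone. Also $S=\{0\}$.

Take $e_n=0$. By homogeneity we can write $x_{2n-1}=\Pi_ny_n$ and $e_n'=\Pi_nz_n$, where $\Pi_n=\prod_{k<n}(1-\tau_k)$ and

$$y_{n+1}=(1-g_n)y_n+g_n\tilde y_n,\qquad\tilde y_n^{(j)}=\frac{y_n^{(j)}+z_n^{(j)}}{1+i\mu_n\Omega_j},\qquad g_n=\frac{\sigma_n}{1-\lambda_n}.$$

Here $\sigma_n\le g_n\le\min\{1,C\sigma_n\}$, and (1.4) becomes $\|z_n\|\le\eta_n'\|\tilde y_n-y_n\|$.

We put no error in coordinate $0$. At step $n$ this coordinate is multiplied by a number whose real part is at least $1-g_n\mu_n^2/4$. Since $\mu_n\le\beta_n$, this and (4.3) give, for $n\le2^{j+1}$,

$$\Pi_n\ge e^{-C\Gamma_j},\qquad|\tilde y_n^{(0)}-y_n^{(0)}|\ge\tfrac13\mu_n|y_n^{(0)}|\ge\tfrac13\mu_ne^{-C\Gamma_j}. \tag{4.5}$$

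*Step 3: the errors.* Let $z_n=0$ unless $n\in I_j$ and $n\ge n_j$ for some $j\in\mathcal J$. In that case only coordinate $j$ of $z_n$ will be nonzero. For $n\in I_j$, the number $s=\mu_n\Omega_j$ satisfies $\eta_n'/6\le s\le\eta_n'/3$.

At $n=n_j$ we still have $y_n^{(j)}=0$. Take $z_n^{(j)}=\eta_n'|\tilde y_n^{(0)}-y_n^{(0)}|$, which obeys (1.4). By (4.5) and $\sigma_{n_j}\ge4^{-j}$,

$$|y^{(j)}_{n_j+1}|\ge e^{-C(j+\Gamma_j)}.$$

For $n\in I_j$ with $n>n_j$, take $z_n^{(j)}=(2s^2+is^3)y_n^{(j)}$. Then $\tilde y_n^{(j)}=(1+s^2-is)y_n^{(j)}$. This error obeys (1.4), because

$$|z_n^{(j)}|\le3s^2|y_n^{(j)}|\le\eta_n'|\tilde y_n^{(j)}-y_n^{(j)}|.$$

Since $s^2\ge2^{j\epsilon}\beta_n\mu_n/36$, we also have

$$|y_{n+1}^{(j)}|\ge(1+g_ns^2)|y_n^{(j)}|\ge\exp\big(2^{j\epsilon}\sigma_n\beta_n\mu_n/72\big)\,|y_n^{(j)}|.$$

Combine these estimates with (4.4) and (4.5). For $j\in\mathcal J$ and $n=2^{j+1}$ we obtain

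$$\log\|x_{2n-1}\|\ge\frac{2^{j\epsilon}\,\Gamma_j}{144j^2}-C(j+\Gamma_j).$$

The right side tends to infinity. So $(x_k)$ is unbounded, which contradicts universality. □

We close by showing that $\omega_n$ is the right quantity for prescribed weights as well. Call the parameters *regular* if each of the sequences $(a_n)$, $(\gamma_n)$, $(\sigma_n)$, $(\hat\beta_n)$, $(\hat\mu_n)$ is positive and the increments of its logarithm are $O(a_n)$. This holds, for example, if all five are constant multiples of powers of $n$ and $\sum a_n=\infty$.

**Theorem 4.6.** *For regular parameters, the weights of the exact algorithm are universal if and only if $\sum a_n=\infty$ and $a_n/\omega_n\to0$.*

*Proof.* Suppose the two conditions hold. The sequences (3.2) tend to zero, and their logarithms have increments $O(a_n)$. So their own increments are $o(a_n)$, and Theorem 3.2 applies.

Conversely, let the weights be universal. For $A=B=0$ we have $x_{2N+1}-u=\prod_{n\le N}(1-\tau_n)(x_1-u)$, which forces $\sum a_n=\infty$.

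Suppose that $a_n/\omega_n\not\to0$. Then for some $C$, either

$$q_N^2\le Ca_N\min\{\gamma_N,\sigma_N\} \tag{4.6}$$

for infinitely many $N$, or the same holds with $p_N$ in place of $q_N$. Consider the first case. Take $H=\mathbb C$, $A=N_{\mathbb R}$, $Bx=ix$ and $u=1$. Then $S=\{0\}$, so $x_k\to0$, and hence $a_n\to0$.

For $N$ as in (4.6), let $I$ be the shortest interval of indices starting at $N$ with $\sum_Ia_n\ge1$. Then $\sum_Ia_n\le3$. By regularity, (4.6) holds throughout $I$ with a larger constant independent of $N$. Thus, as $N\to\infty$ through these values,

$$\sum_I\frac{q_n^2}{\gamma_n}=O(1),\qquad\sum_I\sigma_n\hat\mu_n^2=O(1). \tag{4.7}$$

Here $d_n=i\operatorname{Im}x_{2n}$ and $d_n'=(\mu_n^2+i\mu_n)x_{2n-1}/(1+\mu_n^2)$. Summing (2.4) over $I$ gives $\sum_I\gamma_n|\operatorname{Im}x_{2n}|^2\to0$. Summing the real parts of (2.1) gives

$$\sum_Ia_n=\sum_I\sigma_n\operatorname{Re}d_n'+o(1). \tag{4.8}$$

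By (1.2), $|\operatorname{Im}x_{2n-1}|\le|\operatorname{Im}x_{2n}|+(\lambda_n+q_n)|x_{2n-1}|$. Therefore

$$\sigma_n\operatorname{Re}d_n'\le\sigma_n\hat\mu_n^2|x_{2n-1}|+q_n|\operatorname{Im}x_{2n-1}|\le q_n|\operatorname{Im}x_{2n}|+(2\sigma_n\hat\mu_n^2+\lambda_n)|x_{2n-1}|.$$

By (4.7) and the Cauchy–Schwarz inequality, the sum of the last expression over $I$ tends to zero. This contradicts (4.8).

In the second case take $Ax=ix$ and $B=N_{\mathbb R}$. Now $|\operatorname{Im}x_{2n}|\le|\operatorname{Im}x_{2n-1}|$, so

$$\gamma_n\operatorname{Re}d_n\le p_n|\operatorname{Im}x_{2n-1}|+\gamma_n\hat\beta_n^2|x_{2n}|.$$

The same argument applies with the two steps interchanged. □

**Example 4.7.** Let $\beta_n=1$, $\mu_n=n^{-2/3}$, $\alpha_n=\lambda_n=1/(4n)$, $\sigma_n=1/2$ and $\gamma_n=n^{-r}/2$, where $r\ge0$. Then $\omega_n=\frac12\min\{n^{-r},n^{r-4/3}\}$. By Theorem 4.6, these weights are universal for the exact algorithm precisely when $1/3<r<1$. In particular, the constant weight $\gamma_n=1/2$ fails, while $\gamma_n=n^{-2/3}/2$ succeeds.
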